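# A Facial Characterization of Well-Conditioning under Tilt Perturbations in Convex Programming

Claude

*Autonomous unpublished manuscript*

We study convex programs with locally Lipschitz gradients that satisfy Slater's condition. They are perturbed by all small tilts of the objective and by right-hand sides taken from an arbitrary set containing 0. Suppose the minimizers form a nonempty bounded set. We show that the set of multipliers is lower semicontinuous near the given problem exactly when the active sets of nearby problems are faces of the linearized cone. For a strongly convex objective, this combinatorial condition is equivalent to well-conditioning in the sense of Zolezzi. For $C^2$ data, it characterizes well-conditioning together with uniqueness of the minimizer and a second-order condition. For well-conditioned $C^2$ problems whose right-hand sides range over a subspace, we express the condition number exactly through linear programs.

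*Keywords:* Convex programming, condition number, tilt perturbations, nonunique multipliers, active sets

*2020 Mathematics Subject Classification:* 90C31, 90C25

## 1. Introduction

Let $Q$ be the problem of minimizing a smooth convex function $f$ on $R^n$ under the smooth convex constraints

$$g_1(x)\le 0,\ \dots,\ g_q(x)\le 0.$$

Its canonical perturbation $Q(p)$, $p=(a,b)$, has objective $f(x)-a^Tx$ and constraints $g_j(x)\le b_j$. Write $M(p)$ for the set of minimizers, $U(p)$ for the set of multipliers, and $S(p)=M(p)\times U(p)$. Extending [18], Zolezzi [19] lets $p$ vary in a prescribed parameter set $\Omega$. He takes as condition number the Lipschitz modulus of $S$ at $0$ in the Hausdorff distance, and calls $Q$ well-conditioned when this number is finite.

If $\Omega$ is a neighborhood of $0$, well-conditioning forces $S$ to be single-valued [10]. For $C^2$ data it then amounts to linear independence of the active gradients together with the strong second-order condition [15, 4]. So nonuniqueness can only occur with thinner parameter sets, the simplest of which is the set of tilts $(a,0)$. There the minimizer of a well-conditioned problem is still unique, but the multipliers may fill a polytope of any dimension.

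We ask which problems are well-conditioned in this case, and what their condition number is. The coderivative test of [19, Theorem 4.3] does not settle the matter (Remark 3.2). In fact no test based on derivatives at the solution can do so (Example 3.4).

The answer is combinatorial. Call a set of constraints a *face* if it is the active set of some point of the linearized feasible cone. The relevant property, called (F) below, is that small perturbations produce no active sets other than faces. We assume Slater's condition and locally Lipschitz gradients, and allow any parameter set $R^n\times B$ with $0\in B$. The results are as follows.

- If $M(0)$ is nonempty and bounded, (F) is equivalent to lower semicontinuity of $U$ near $0$. It is also equivalent to a Lipschitz estimate for $U$ in terms of the tilt and the minimizer (Theorem 4.1).
- If $f$ is strongly convex, (F) is equivalent to well-conditioning (Theorem 4.3). For $C^2$ data, well-conditioning is equivalent to uniqueness of the minimizer, (F), and positivity of one quadratic form (Theorem 4.4).
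- If the data are $C^2$, $Q$ is well-conditioned and $B$ is a subspace, the condition number is a supremum of values of linear programs. Finitely many suffice for pure tilts (Theorem 4.6).

Much of the stability theory without linear independence concerns the minimizer alone. Under Janin's constant rank condition [9] we mention [14] and [11]. Tilt stability of the minimizer is characterized under this and weaker conditions in [6] and [2]. The quadratic form of Theorem 4.4 is the one used in [6] in the constant rank case.

For the multipliers, Robinson [16] proves upper Lipschitz estimates, and Benko [1] obtains inner estimates that hold for some multiplier along subsequences. Neither property prevents the polytope $U(p)$ from collapsing. Sufficient conditions for the Aubin property with dependent equality constraints are given in [3, Appendix A].

For affine constraints, Lipschitz estimates of the multipliers come from Hoffman's bound [8]. The link between such constants and the faces of a fixed polyhedron appears in [12] and [13]. For polyhedral mappings on convex sets, lower semicontinuity is known to imply Lipschitz continuity, see [17] and [5, Section 3D]. Here the constraints are nonlinear, and the rank conditions we need are deduced from (F). We know of no earlier necessary and sufficient condition for Lipschitz continuity of the whole multiplier set in this setting. The distance to ill-conditioning is not considered.

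Section 2 fixes the setting, and Section 3 contains examples. The results are stated in Section 4 and proved in Section 5.

## 2. Notation, setting and assumptions

Let $g=(g_1,\dots,g_q)^T$. Two assumptions are always in force.

**(A1)** $f,g_1,\dots,g_q:R^n\to R$ are convex and differentiable, with locally Lipschitz gradients.

**(A2)** There are $x_0\in R^n$ and $\theta>0$ with $g_j(x_0)\le-2\theta$ for all $j$.

Where indicated we also require:

**(A3)** $M(0)$ is nonempty and bounded.

Except in Example 3.5, the parameter set is

$$\Omega=R^n\times B,\qquad 0\in B\subset R^q, \tag{1}$$

and $\Omega(\delta)=\{p\in\Omega:|p|\le\delta\}$. The set $B$ need not be closed or convex. As in [19], $|x|=\sum|x_i|$. The Euclidean norm is written $\|x\|$, and all projections are Euclidean.

We put $L(x,u)=f(x)+u^Tg(x)$ and differentiate $L$ in $x$ only. The Jacobian of $g$ is $A(x)$, and $A_J(x)$ consists of its rows with index in $J$. By convention $\ker A_\emptyset(x)=R^n$. The vector $1_J\in R^q$ is the indicator of $J$, and

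$$\operatorname{supp}u=\{j:u_j\ne0\},\qquad I(x,b)=\{j:g_j(x)=b_j\}.$$

Let $|b|\le\theta$. Then every minimizer of $Q(p)$ has multipliers, and these do not depend on the minimizer [7, Chapter VII]. Moreover $(x,u)\in S(p)$ if and only if

$$\nabla L(x,u)=a,\qquad g(x)\le b,\qquad u\ge0,\qquad \operatorname{supp}u\subset I(x,b). \tag{2}$$

Write $e(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y)$ and $\operatorname{hausd}(X,Y)=\max\{e(X,Y),e(Y,X)\}$. For nonempty solution sets,

$$e[S(p'),S(p)]=e[M(p'),M(p)]+e[U(p'),U(p)]. \tag{3}$$

The condition number of [19] is

$$\operatorname{cond}Q=\limsup_{p,p'\to0}\frac{\operatorname{hausd}[S(p'),S(p)]}{|p'-p|},$$

with $p\ne p'$ in $\Omega$. Problem $Q$ is *well-conditioned* if $S(p)\neq\emptyset$ for all small $p\in\Omega$ and $\operatorname{cond}Q<+\infty$.

Whenever a point $\bar x\in M(0)$ is fixed, we abbreviate $I=I(\bar x,0)$ and $A=A(\bar x)$. A set $J\subset I$ is a *face* at $\bar x$ if some $d\in R^n$ satisfies

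$$A_jd=0\quad(j\in J),\qquad A_jd<0\quad(j\in I\setminus J).$$

We then say that $d$ *exposes* $J$. The set $I$ is exposed by $0$, and the intersection of two faces is exposed by the sum of their exposing vectors. Hence every $K\subset I$ lies in a smallest face, denoted by $[K]$.

The *facial condition* at $\bar x$ reads as follows.

**(F)** There is $r>0$ such that $I(x,b)$ is a face at $\bar x$ whenever $p=(a,b)\in\Omega$, $x\in M(p)$, $|p|<r$ and $|x-\bar x|<r$.

## 3. Examples

**Example 3.1.** Let $n=1$, $0<\sigma\le1$, $B=\{0\}$ and

$$f(x)=\tfrac12x^2-x,\qquad g_1(x)=x,\qquad g_2(x)=\sigma x.$$

For $a>-1$ the minimizer is $0$ and $U(a,0)=\{u\ge0:u_1+\sigma u_2=1+a\}$. Thus $\operatorname{cond}Q=1/\sigma$. The faces are $\emptyset$ and $\{1,2\}$. For a general $B$, condition (F) holds exactly when $b_2=\sigma b_1$ for all small $b\in B$.

**Remark 3.2.** In Example 3.1 take a multiplier with two positive components. The Kojima function of [19] is smooth near the corresponding zero. Its Jacobian there has rows $(1,1,\sigma)$, $(1,0,0)$, $(\sigma,0,0)$, and so is singular. Hence the coderivative condition (9) of [19] fails, although $Q$ is well-conditioned on a lower dimensional ball and has bounded solution sets. Contrary to [19, Theorem 4.3], that condition is therefore not necessary for well-conditioning.

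**Example 3.3.** Let $n=4$, $B=\{0\}$, $f(x)=\frac12\|x\|^2$ and

$$g_1=x_1-x_4+x_3^2,\qquad g_2=-x_1-x_4,\qquad g_{3,4}=\pm x_2-x_4,\qquad g_{5,6}=\pm x_3-x_4.$$

Here $\bar x=0$. The multipliers for the tilt $(0,0,0,-t)$, $t>0$, form a triangle. The gradients of $g_1,\dots,g_4$ have rank 3 if $x_3=0$ and rank 4 otherwise, so the constant rank condition of [9] fails.

On the other hand, $A$ has rank 4. A face other than $I$ contains at most one index from each of the pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, so its gradients are independent. By Proposition 4.8 and Theorem 4.3, $Q$ is well-conditioned.

**Example 3.4.** Let $E\subset R$ be a Cantor set of positive measure. Let $\varphi\ge0$ be a $C^\infty$ function with zero set $E$ and $|\varphi''|\le1$. Take $n=2$, $B=\{0\}$ and

$$f(x)=\tfrac12\|x\|^2,\qquad g_1(x)=x_2+x_1^2,\qquad g_2(x)=g_1(x)+\varphi(x_1).$$

For $s\in E$ and $t>0$ put $a=(s,-s^2)+t(2s,1)$. The minimizer of $Q(a,0)$ is $(s,-s^2)$, and the faces there are $\emptyset$ and $\{1,2\}$. Nearby boundary points $x$ with $x_1\notin E$ have active set $\{2\}$. They are the minimizers for the tilts $x+t\nabla g_2(x)$, which are close to $a$. By Theorem 4.3, $Q(a,0)$ is ill-conditioned. These tilts $a$ form a set of positive measure.

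If $\varphi$ is replaced by $0$, all these problems become well-conditioned. No derivative of the data at their minimizers is changed by this replacement.

**Example 3.5.** We show that (1) cannot be weakened by omitting even one tilt direction. Let $n=3$ and

$$f(x)=\tfrac12\|x\|^2-x_1,\qquad g_{1,2}(x)=x_1+(x_2\pm x_3)^2.$$

Allow only $b=0$ and small tilts with $a_3=0$. By symmetry the minimizer has $x_3=0$, and its active set is always the face $\{1,2\}$. From (2),

$$x_2(1+2u_1+2u_2)=a_2,\qquad (u_1-u_2)x_2=0.$$

So $u_1=u_2$ whenever $a_2\ne0$, while $U(0)=\{u\ge0:u_1+u_2=1\}$. Thus $U$ is not lower semicontinuous at $0$.

## 4. Main results

The first result concerns the multipliers only. It requires neither second derivatives nor uniqueness of the minimizer.

**Theorem 4.1.** *Assume* (A1)–(A3) *and* (1). *The following are equivalent.*

(i) (F) *holds at every $\bar x\in M(0)$.*

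(ii) *The restriction of $U$ to $\Omega(\delta)$ is lower semicontinuous for some $\delta>0$.*

(iii) *There are $c,\delta>0$ such that*

$$e[U(p'),U(p)]\le c\,(|x'-x|+|a'-a|) \tag{4}$$

*for all $p=(a,b)\in\Omega(\delta)$, all $p'=(a',b')\in R^{n+q}$ with $|p'|\le\delta$, and all $x\in M(p)$, $x'\in M(p')$.*

Note that $p'$ in (4) need not belong to $\Omega$.

**Remark 4.2.** Under (A3), condition (F) can be checked without solving perturbed problems. Consider the pairs $(x,b)$ near $(\bar x,0)$ such that $b\in B$, $g(x)\le b$, and $I(x,b)$ contains the support of some $u\in U(0)$. Then (F) holds if and only if $I(x,b)$ is a face for all of them. Indeed, such an $x$ is a minimizer for the small parameter $(\nabla L(x,u),b)$. Conversely, by Lemma 5.1 every minimizer near $\bar x$ for a small $p\in\Omega$ gives such a pair.

**Theorem 4.3.** *Assume* (A1), (A2) *and* (1). *Then $Q$ is well-conditioned if and only if $M(0)$ is a single point, condition* (F) *holds there, and $M$ is Lipschitz continuous on some $\Omega(\delta)$. If $f$ is strongly convex, $Q$ is well-conditioned if and only if* (F) *holds at its minimizer.*

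For smoother data the condition on $M$ can be made explicit. Given $\bar x\in M(0)$, put

$$J_0=\bigcup_{u\in U(0)}\operatorname{supp}u,$$

and for $C^2$ data put $H(u)=\nabla^2L(\bar x,u)$.

**Theorem 4.4.** *Assume* (A1), (A2), (1) *and $f,g\in C^2$. The following are equivalent.*

(i) *$Q$ is well-conditioned.*

(ii) *$M(0)$ is a single point $\bar x$, condition* (F) *holds at $\bar x$, and for some $u\in U(0)$*

$$d^TH(u)d>0\quad\text{for all nonzero } d\in\ker A_{J_0}. \tag{5}$$

(iii) *There are $c,\delta>0$ such that $S(p')\ne\emptyset$ and*

$$e[S(p'),S(p)]\le c\,|p'-p| \tag{6}$$

*for all $p\in\Omega(\delta)$ and all $p'\in R^{n+q}$ with $|p'|\le\delta$.*

*When these hold, the quadratic form in* (5), *restricted to $\ker A_{J_0}$, does not depend on $u\in U(0)$.*

**Remark 4.5.** Condition (F) is preserved by finite unions of the sets $B$. So a $C^2$ problem that is well-conditioned on $R^n\times B_1$ and on $R^n\times B_2$ is well-conditioned on their union, even if $B_1$ and $B_2$ are tangent at $0$.

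For $B=R^q$, condition (F) is linear independence of the active gradients, and Theorem 4.4 becomes the classical criterion. Indeed, under independence every subset of $I$ is a face. Conversely, assume (F) and let $u$ be a vertex of $U(0)$. If $\operatorname{supp}u\subset K\subset I$, then $\bar x$ is a minimizer with active set $K$ for $a=0$, $b=t1_{I\setminus K}$, $t>0$. So $K$ is a face. Taking $K=I\setminus\{j\}$ shows that no $j\notin\operatorname{supp}u$ occurs in a linear relation among the rows of $A_I$. The remaining rows are independent because $u$ is a vertex.

We now compute the condition number. Call a pair $(u,K)$ *admissible* if $u\in U(0)$ and $\operatorname{supp}u\subset K\subset I$. Put $J=[K]$. For $h=(\alpha,\beta)\in R^{n+q}$, let $\gamma(u,K,h)$ be the infimum of $|\xi|+|\eta|$ over $\xi\in R^n$ and $\eta\in R^q$ subject to

$$H(u)\xi+A^T\eta=\alpha,\qquad A_J\xi=\beta_J,\qquad \operatorname{supp}\eta\subset J,\qquad \eta_j\ge0\ \ (j\notin K). \tag{7}$$

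This is the value of a linear program.

**Theorem 4.6.** *Assume* (A1), (A2), (1) *and $f,g\in C^2$. If $B$ is a linear subspace and $Q$ is well-conditioned, then*

$$\operatorname{cond}Q=\sup\{\gamma(u,K,h):(u,K)\text{ admissible},\ h\in\Omega,\ |h|=1\}. \tag{8}$$

*If $B=\{0\}$, it suffices to let $u$ run over the vertices of $U(0)$, and $\alpha$ over the coordinate unit vectors and their opposites.*

**Example 4.7.** In Example 3.1 we always have $J=\{1,2\}$. So (7) gives $\xi=0$ and $\eta_1+\sigma\eta_2=\alpha$. For $K=\{2\}$ and $\alpha=-1$, the constraint $\eta_1\ge0$ yields $\gamma=1/\sigma$. All other choices give $\gamma=1$. The sign constraints in (7) are therefore needed.

We close with a sufficient condition for (F) and a density result.

**Proposition 4.8.** *Assume* (A1), (A2) *and $B=\{0\}$, and let $\bar x\in M(0)$. If $A_J(x)$ has constant rank near $\bar x$ for every face $J$, then* (F) *holds at $\bar x$.*

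The condition of [9] asks this for all subsets of $I$. By Example 3.3 it is strictly stronger.

**Corollary 4.9.** *Assume* (A1), (A2) *and $B=\{0\}$, and let $f$ be strongly convex. Then the tilts $a$ for which $Q(a,0)$ is well-conditioned form a dense open subset of $R^n$.*

By Example 3.4, this set need not have full measure, even for $C^\infty$ data.

## 5. Auxiliary results and proofs

Let $|b|\le\theta$, $u\ge0$ and $\operatorname{supp}u\subset I(x,b)$. Convexity and (A2) give

$$\theta|u|\le u^T[g(x)-g(x_0)]\le (A(x)^Tu)^T(x-x_0). \tag{9}$$

The first two lemmas collect standard facts.

**Lemma 5.1.** *Assume* (A3). *For all $p$ in some closed ball around $0$ in $R^{n+q}$, the sets $S(p)$ are nonempty, convex and uniformly bounded, and $S$ has closed graph on this ball. Moreover, given $\varepsilon>0$, if $p$ is small enough and $u'\in U(p)$, then some $u\in U(0)$ satisfies $|u-u'|\le\varepsilon$ and $\operatorname{supp}u\subset\operatorname{supp}u'$.*

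**Proof of Lemma 5.1.** For $|p|\le\theta$ consider the closed convex set

$$X(p)=\{x:g(x)\le b,\ f(x)-a^Tx\le f(x_0)-a^Tx_0\},$$

which contains $x_0$. Suppose that $p_k\to0$, $x_k\in X(p_k)$ and $|x_k|\to\infty$. Then $X(0)$ contains a half-line from $x_0$. Its direction is a common direction of recession of $f,g_1,\dots,g_q$, contrary to (A3).

So the sets $X(p)$ are uniformly bounded for small $p$, and minimizers exist. The multipliers are bounded by (2) and (9), and the graph is closed by (2). Convexity is clear.

For the last assertion, note that any sequence $u_k'\in U(p_k)$ with $p_k\to0$ has a subsequence converging to some $u\in U(0)$. Along it, eventually $\operatorname{supp}u\subset\operatorname{supp}u_k'$. ∎

**Lemma 5.2.** *Fix $\bar x\in M(0)$ and $K\subset I$, and let $J=[K]$.*

(a) *If $A_Kd=0$ and $A_Jd\le0$, then $A_Jd=0$.*

(b) *There is $\lambda\in R^q$ with $\operatorname{supp}\lambda\subset J$, $A^T\lambda=0$ and $\lambda_j>0$ for $j\in J\setminus K$.*

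(c) *If $A^T\eta=0$, $\operatorname{supp}\eta\subset I$ and $\eta_j\ge0$ for $j\notin K$, then $\operatorname{supp}\eta\subset J$.*

**Proof of Lemma 5.2.** Let $d_J$ expose $J$.

(a) For large $t$, the vector $d+td_J$ exposes $\{j\in J:A_jd=0\}$. This face contains $K$, so it equals $J$.

(b) By (a) and Farkas' lemma, $-A^T1_J=A^T\mu$ for some $\mu$ supported in $J$ and nonnegative outside $K$. Take $\lambda=\mu+1_J$.

(c) We have $0=\eta^TAd_J=\sum_{j\in I\setminus J}\eta_jA_jd_J$, where every $\eta_j\ge0$ and every $A_jd_J<0$. ∎

Applying (c) to $\pm(u'-u)$, we obtain for $u,u'\ge0$ supported in $I$ that

$$A^Tu=A^Tu'\ \Longrightarrow\ [\operatorname{supp}u]=[\operatorname{supp}u']. \tag{10}$$

If $u\in U(0)$ and $\lambda$ is given by (b) for $K=\operatorname{supp}u$, then for small $t>0$ the vector $u+t\lambda$ is a multiplier with support $[K]$. Hence

$$J_0=[\operatorname{supp}u]\quad\text{for every }u\in U(0). \tag{11}$$

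The next lemma is the main step. It shows that (F), which only excludes certain active sets, forces every face containing $J_0$ to occur and to keep its rank.

**Lemma 5.3.** *Let* (F) *hold at $\bar x\in M(0)$, and let $J\supset J_0$ be a face.*

(a) *If $d$ exposes $J$, there are positive $t_k\to0$ and points $y_k=\bar x+t_kd+o(t_k)$ with $g(y_k)\le0$ and $I(y_k,0)=J$.*

(b) *Let $x_k\to\bar x$ and $b_k\to0$, with $b_k\in B$, $g(x_k)\le b_k$ and $J\subset I(x_k,b_k)$. Then $\operatorname{rank}A_J(x_k)=\operatorname{rank}A_J$ for large $k$.*

**Proof of Lemma 5.3.** Let $d$ expose $J$, and let $(x_k,b_k)$ be as in (b). Pick $u\in U(0)$ and put $u^*=u+s1_J$, where $s>0$ is so small that $|\nabla L(\bar x,u^*)|<r$. Then $\operatorname{supp}u^*=J$. Set

$$v=A^Tu^*,\qquad w=v+d.$$

Let $N$ be the cone generated by $\nabla g_j(\bar x)$, $j\in I$. We have $v\in N$, $d$ lies in the polar of $N$, and $v^Td=0$. So $v$ is the projection of $w$ onto $N$.

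Let $C_k=\{x:g(x)\le b_k\}$. For large $k$, the normal cone $N_k$ of $C_k$ at $x_k$ is generated by $\nabla g_j(x_k)$, $j\in I(x_k,b_k)\subset I$. By Moreau's decomposition, $w=v_k+d_k$, where $v_k$ and $d_k$ are the projections of $w$ onto $N_k$ and onto the tangent cone.

Since $A(x_k)^Tu^*\in N_k$, we have $\limsup\|w-v_k\|\le\|w-v\|$. By (9), every cluster point of $v_k$ lies in $N$. Therefore $v_k\to v$ and $d_k\to d$.

For fixed $k$, the projection of $x_k+tw$ onto $C_k$ equals $x_k+td_k+o(t)$ as $t\downarrow0$, see [7, Section III.5.3]. Let $y_k$ be this projection for a value $t_k\in(0,1/k)$ so small that $\|(y_k-x_k)/t_k-d_k\|\le1/k$ and

$$I(y_k,b_k)\subset\{j\in I(x_k,b_k):A_j(x_k)d_k=0\}. \tag{12}$$

Since $d_k\to d$, the right-hand side of (12) is contained in $J$ for large $k$.

The vector $v_k'=w-(y_k-x_k)/t_k$ is normal to $C_k$ at $y_k$, and $v_k'\to v$. Thus $y_k\in M(a_k,b_k)$, where

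$$a_k=\nabla f(y_k)+v_k'\to\nabla L(\bar x,u^*).$$

By (F), $I(y_k,b_k)$ is a face for large $k$. Suppose it equals $J'$ for infinitely many $k$. Passing to the limit with the help of (9), we get $v=A^T\mu$ with $\mu\ge0$ supported in $J'$. By (10), $J=[\operatorname{supp}\mu]\subset J'$. Hence

$$I(y_k,b_k)=J\quad\text{for large }k. \tag{13}$$

Taking $x_k=\bar x$ and $b_k=0$ proves (a).

In general, (12) and (13) give $A_J(x_k)d_k=0$. So every vector exposing $J$ is a limit of vectors $d_k\in\ker A_J(x_k)$. The exposing vectors form a nonempty relatively open subset of $\ker A_J$, and therefore contain a basis of it. It follows that $\dim\ker A_J(x_k)\ge\dim\ker A_J$ for large $k$. The reverse inequality holds by lower semicontinuity of the rank. ∎

**Proof of Theorem 4.1.** We always take $\delta$ small enough for Lemma 5.1 to apply.

(i) ⇒ (iii). Suppose (iii) fails. Then there are $p_k\to0$ in $\Omega$, $p_k'\to0$, $x_k\in M(p_k)$ and $(x_k',u_k')\in S(p_k')$ such that

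$$\tau_k:=|u_k'-u_k|>k\,(|x_k'-x_k|+|a_k'-a_k|), \tag{14}$$

where $u_k$ is the projection of $u_k'$ onto $U(p_k)$. The numbers $\tau_k$ are bounded. After passing to a subsequence, $x_k$ and $x_k'$ converge to the same point $\bar x\in M(0)$, the set $K=\operatorname{supp}u_k$ does not depend on $k$, and

$$\eta_k:=(u_k'-u_k)/\tau_k\to\eta\ne0.$$

Put $J=[K]$. By Lemma 5.1 and (11), $J\supset J_0$. For large $k$, the set $I(x_k,b_k)$ is a face containing $K$, so it contains $J$. Thus Lemma 5.3(b) applies.

By (2),

$$A(x_k)^T(u_k'-u_k)=\nabla L(x_k,u_k')-\nabla L(x_k',u_k')+a_k'-a_k. \tag{15}$$

Together with (A1) and (14), this gives $A^T\eta=0$. Also $\operatorname{supp}\eta\subset I$ and $\eta_j\ge0$ for $j\notin K$. So $\operatorname{supp}\eta\subset J$ by Lemma 5.2(c).

Take $\lambda$ from Lemma 5.2(b) and put $\zeta=\eta+s\lambda$, with $s>0$ so small that $\zeta^T\eta>0$. Then $\zeta$ is supported in $J$, is positive on $J\setminus K$, and satisfies $A^T\zeta=0$.

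The matrices $A_J(x_k)$ converge to $A_J$ and have the same rank as $A_J$. Hence there are $\zeta_k\to\zeta$, supported in $J$, with $A(x_k)^T\zeta_k=0$. For each large $k$, (2) shows that $u_k+t\zeta_k\in U(p_k)$ for small $t>0$. Since $u_k$ is the projection of $u_k'$ onto $U(p_k)$, we get $\zeta_k^T\eta_k\le0$. In the limit $\zeta^T\eta\le0$, a contradiction.

(iii) ⇒ (ii). Let $p_k\to p$ in $\Omega(\delta)$ and pick $x_k\in M(p_k)$. Every subsequence has a further subsequence along which $x_k$ converges to some $x\in M(p)$. Along it, (4) gives $e[U(p),U(p_k)]\to0$.

(ii) ⇒ (i). Suppose (F) fails at $\bar x$. Then there are $p_k\to0$ in $\Omega$ and $x_k\in M(p_k)$, $x_k\to\bar x$, such that $I(x_k,b_k)$ is a fixed set $K\subset I$ that is not a face. By Lemma 5.1, $K$ contains the support of some $u\in U(0)$. Put

$$u^*=u+s1_K,\qquad a^*=\nabla L(\bar x,u^*),\qquad a_k^*=\nabla L(x_k,u^*),$$

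with $s>0$ so small that $|a^*|<\delta$. Then $(a_k^*,b_k)\to(a^*,0)$, and these points eventually lie in $\Omega(\delta)$.

Since $x_k\in M(a_k^*,b_k)$, every element of $U(a_k^*,b_k)$ is supported in $K$. Now take $\lambda$ from Lemma 5.2(b). For small $t>0$, the vector $u^*+t\lambda$ belongs to $U(a^*,0)$ and is positive on the nonempty set $[K]\setminus K$. So $U$ is not lower semicontinuous at $(a^*,0)$. ∎

**Lemma 5.4.** *Let $M(0)=\{\bar x\}$ and let* (F) *hold. Suppose that $f$ is strongly convex, or that $f,g\in C^2$ and* (5) *holds for every $u\in U(0)$. Then property* (iii) *of Theorem* 4.4 *holds.*

**Proof of Lemma 5.4.** By Lemma 5.1, (3) and (4), it suffices to prove an estimate $|x'-x|\le c|p'-p|$ for $x\in M(p)$ and $x'\in M(p')$, with $p\in\Omega$ and $p'$ small.

Suppose there is none. Then we find $p_k\to0$ in $\Omega$, $p_k'\to0$, and corresponding minimizers $x_k,x_k'\to\bar x$ such that

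$$t_k:=|x_k'-x_k|>k\,|p_k'-p_k|,\qquad (x_k'-x_k)/t_k\to\xi\neq0.$$

Pick $u_k'\in U(p_k')$. By (4) there is $u_k\in U(p_k)$ with $|u_k'-u_k|=O(t_k)$. We may assume that both sequences converge to some $u\in U(0)$.

Complementarity gives

$$(u_k'-u_k)^T[g(x_k')-g(x_k)]\ge(u_k'-u_k)^T(b_k'-b_k).$$

Therefore $(u_k'-u_k)^TA(x_k)(x_k'-x_k)\ge o(t_k^2)$. Multiplying the identity (15) by $x_k'-x_k$, we obtain

$$[\nabla L(x_k',u_k')-\nabla L(x_k,u_k')]^T(x_k'-x_k)\le o(t_k^2).$$

This is impossible if $f$ is strongly convex. In the $C^2$ case it gives $\xi^TH(u)\xi\le0$.

Let $K=\operatorname{supp}u$. For large $k$ the constraints in $K$ are active at both $(x_k,b_k)$ and $(x_k',b_k')$, so $A_K\xi=0$. By (F) and (11), the constraints in $J_0=[K]$ are active at $(x_k,b_k)$. Since $g(x_k')\le b_k'$, it follows that $A_{J_0}\xi\le0$. Lemma 5.2(a) now gives $A_{J_0}\xi=0$, which contradicts (5). ∎

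**Proof of Theorem 4.3.** Let $Q$ be well-conditioned. Uniqueness of the minimizer follows from the usual monotonicity argument. Take $x,x'\in M(0)$ and put $d=x'-x$. If $t>0$ and $y\in M(td,0)$, then

$$f(y)-td^Ty\le f(x')-td^Tx'\quad\text{and}\quad f(x')\le f(y).$$

Hence $d^T(y-x)\ge\|d\|^2$. Since $\operatorname{dist}[x,M(td,0)]\to0$ as $t\downarrow0$, we get $d=0$. In particular (A3) holds. By (3), $M$ and $U$ are Lipschitz continuous on some $\Omega(\delta)$, and Theorem 4.1 gives (F).

The converse follows from Lemma 5.1, (3) and (4), on choosing $x\in M(p)$ nearest to $x'$. If $f$ is strongly convex, $M(0)$ is a single point, and (F) is sufficient by Lemma 5.4. ∎

**Lemma 5.5.** *Let $f,g\in C^2$, let $Q$ be well-conditioned, and let $(u,K)$ be admissible. Let $h=(\alpha,\beta)$ satisfy $|h|=1$ and $t\beta\in B$ for all $t>0$. Then $\gamma(u,K,h)\le\operatorname{cond}Q$.*

**Proof of Lemma 5.5.** By Theorem 4.3, $M(0)=\{\bar x\}$ and (F) holds. The face $J=[K]$ contains $J_0$ by (11). Lemma 5.3(a) provides feasible points $y_k\to\bar x$ with $I(y_k,0)=J$. Put

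$$u_k=u+\tfrac1k1_K,\qquad p_k=(\nabla L(y_k,u_k),0).$$

Then $(y_k,u_k)\in S(p_k)$ and $p_k\to0$.

Fix $\kappa>\operatorname{cond}Q$ and a large $k$. For small $t>0$ there is $(x_t,u_t)\in S(p_k+th)$ within distance $\kappa t$ of $(y_k,u_k)$. For such $t$,

$$K\subset\operatorname{supp}u_t\subset I(x_t,t\beta)\subset J,$$

and (F) forces $I(x_t,t\beta)=J$.

Let $(\xi_k,\eta_k)$ be a cluster point of $(x_t-y_k,u_t-u_k)/t$ as $t\downarrow0$. It has norm at most $\kappa$. By (2), it satisfies (7) with $\nabla^2L(y_k,u_k)$ and $A(y_k)$ in place of $H(u)$ and $A$. A cluster point as $k\to\infty$ satisfies (7) itself. So $\gamma(u,K,h)\le\kappa$. ∎

**Proof of Theorem 4.4.** (i) ⇒ (ii). By Theorem 4.3 only (5) remains to be shown. Let $u\in U(0)$ and $d\in\ker A_{J_0}$ with $d^TH(u)d\le0$. Since $H(u)$ is positive semidefinite, $H(u)d=0$. By Lemma 5.5, system (7) with $K=J_0$ and $\beta=0$ is solvable for every $\alpha$. Multiplying its first equation by $d$ gives $d^T\alpha=0$ for every $\alpha$. So $d=0$.

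(ii) ⇒ (iii). Let $u,u'\in U(0)$ and $\psi=(u-u')^Tg$. Then $\psi(\bar x)=0$ and $\nabla\psi(\bar x)=0$. Let $d$ expose $J_0$, and take $y_k$ from Lemma 5.3(a). Since $u-u'$ is supported in $J_0$, we have $\psi(y_k)=0$. Taylor's formula then gives

$$d^T[H(u)-H(u')]d=0.$$

The exposing vectors form a nonempty relatively open subset of $\ker A_{J_0}$, so this identity holds on all of $\ker A_{J_0}$. This proves the last assertion of the theorem. It also shows that (5) holds for every multiplier, so Lemma 5.4 applies.

(iii) ⇒ (i). Apply (6) with both parameters in $\Omega(\delta)$. ∎

**Proof of Theorem 4.6.** Let $\Gamma$ be the supremum in (8). By Lemma 5.5, $\Gamma\le\operatorname{cond}Q<+\infty$. For the reverse inequality, fix $\varepsilon>0$ and the constant $c$ of (6).

For each face $J$ choose $D(J)\subset J$ indexing a basis of the row space of $A_J$. Let $W$ be an open neighborhood of $\bar x$ on which each of these systems of rows stays independent. By (F), (11) and Lemmas 5.1 and 5.3(b), we can choose $\delta>0$ so that (6) holds and every $(x,u')\in S(p)$ with $p\in\Omega(\delta)$ has the following three properties.

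- We have $x\in W$, the set $I(x,b)$ is a face, and $J_0\subset[\operatorname{supp}u']\subset I(x,b)$.
- For every face $J$ with $J_0\subset J\subset I(x,b)$, the rows of $A_{D(J)}(x)$ span those of $A_J(x)$.
- There is $u\in U(0)$ with $\operatorname{supp}u\subset\operatorname{supp}u'$ such that the matrices
$$\begin{pmatrix}\nabla^2L(x,u')&A(x)^T\\ A(x)&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}H(u)&A^T\\ A&0\end{pmatrix}$$
differ by at most $\varepsilon$ in the operator norm induced by $|\cdot|$.

*Step 1.* Call $p\in\Omega(\delta)$ *regular* if $[\operatorname{supp}u']=I(x,b)$ for all $(x,u')\in S(p)$. We claim that almost every $p\in\Omega(\delta)$ is regular, with respect to Lebesgue measure on the subspace $\Omega$.

If $p$ is not regular, then for some solution $J'=[\operatorname{supp}u']$ is a proper subset of $J=I(x,b)$. A vector exposing $J'$ lies in $\ker A_{J'}$ but not in $\ker A_J$. So $\operatorname{rank}A_{J'}<\operatorname{rank}A_J$. By the second property, for some $\mu$,

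$$p=\big(\nabla f(x)+A_{D(J')}(x)^T\mu,\ b\big).$$

The pair $(x,b)$ lies in

$$\{(x,b)\in W\times B:g_j(x)=b_j\text{ for }j\in D(J)\},$$

which is a manifold of dimension $\dim\Omega-\operatorname{rank}A_J$. The vector $\mu$ has $\operatorname{rank}A_{J'}$ components. Thus the nonregular parameters lie in finitely many $C^1$ images of manifolds of dimension less than $\dim\Omega$. This proves the claim.

*Step 2.* Let $p$ be regular with $|p|<\delta$. Let $(x,u')\in S(p)$, and let $h=(\alpha,\beta)\in\Omega$ with $|h|=1$. We show that, as $t\downarrow0$,

$$\operatorname{dist}[(x,u'),S(p+th)]\le(1+c\varepsilon)\Gamma t+o(t). \tag{16}$$

Put $K=\operatorname{supp}u'$, so that $J=[K]=I(x,b)$. Take $u$ from the third property, and a solution of (7) with $|\xi|+|\eta|\le\Gamma$. Set $x_t=x+t\xi$ and $u_t=u'+t\eta$. Define $p_t=(a_t,b_t)$ by

$$a_t=\nabla L(x_t,u_t),\qquad (b_t)_j=g_j(x_t)\ \ (j\in J),\qquad (b_t)_j=b_j+t\beta_j\ \ (j\notin J).$$

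For small $t>0$, the vector $u_t$ is nonnegative and supported in $J$, and the constraints outside $J$ stay inactive. So $(x_t,u_t)\in S(p_t)$.

By (7) and the third property, $|p_t-(p+th)|\le\varepsilon\Gamma t+o(t)$. The parameter $p_t$ may lie outside $\Omega$, but (6) allows this. It gives

$$\operatorname{dist}[(x_t,u_t),S(p+th)]\le c\varepsilon\Gamma t+o(t),$$

and (16) follows.

*Step 3.* For $w\in R^{n+q}$ with $\max_i|w_i|\le1$, put

$$\sigma_w(p)=\max\{w^Tz:z\in S(p)\}.$$

This function is Lipschitz continuous on $\Omega(\delta)$. By Step 1 and Rademacher's theorem, almost every $p$ is a regular point at which $\sigma_w$ is differentiable.

At such a point, apply (16) to a maximizer $z$ in the directions $h$ and $-h$. This gives $|\sigma_w'(p)h|\le(1+c\varepsilon)\Gamma$ for all $h\in\Omega$ with $|h|=1$. Since $\Omega(\delta)$ is convex, $(1+c\varepsilon)\Gamma$ is a Lipschitz constant of $\sigma_w$ there.

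The sets $S(p)$ are compact and convex, so by separation

$$\operatorname{hausd}[S(p'),S(p)]=\sup_w|\sigma_w(p')-\sigma_w(p)|.$$

Hence $\operatorname{cond}Q\le(1+c\varepsilon)\Gamma$. Letting $\varepsilon\downarrow0$ proves (8).

*Step 4.* Let $B=\{0\}$. The function $\gamma$ is convex in $\alpha$, so only the extreme points of the unit ball of $|\cdot|$ are needed.

Fix $K$ and $\alpha$. By (7), $\xi\in\ker A_J$ and $d^TH(u)\xi=d^T\alpha$ for all $d\in\ker A_J$. Since $\ker A_J\subset\ker A_{J_0}$, Theorem 4.4 shows that this determines $\xi$, independently of $u$. The remaining constraints are affine in $(u,\eta)$. So $\gamma$ is convex in $u$ on the polytope $\{u\in U(0):\operatorname{supp}u\subset K\}$, whose vertices are vertices of $U(0)$. ∎

**Proof of Proposition 4.8.** Suppose that feasible points $x_k\to\bar x$ have a fixed active set $K$ with $J=[K]\ne K$. Let $D\subset J$ index a basis of the rows of $A_J$. By the constant rank theorem, $g_J=\Phi\circ g_D$ near $\bar x$ for a $C^1$ map $\Phi$ with $\Phi(0)=0$. In particular $A_J=\nabla\Phi(0)A_D$.

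Since $g_J(x_k)\ne0$, we have $s_k=|g_D(x_k)|>0$. The matrix $A_D$ is surjective, so along a subsequence $g_D(x_k)/s_k\to A_Dd\ne0$ for some $d$. Then $g_J(x_k)/s_k\to A_Jd$. It follows that $A_Kd=0$, $A_Jd\le0$ and $A_Jd\ne0$, contrary to Lemma 5.2(a). ∎

**Proof of Corollary 4.9.** Openness follows from the definition of well-conditioning. The minimizer $x(a)$ of $Q(a,0)$ is continuous in $a$. In a given nonempty open set of tilts, choose $a$ so that $I(x(a),0)$ has as few elements as possible. For nearby tilts the active set is contained in $I(x(a),0)$, and hence equals it. The full active set is always a face, so (F) holds for $Q(a,0)$. Theorem 4.3 completes the proof. ∎

## References

[1] M. Benko: On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping, J. Nonsmooth Anal. Optim. 2 (2021); arXiv:1910.13309.

[2] N. H. Chieu, N. T. Q. Trang, N. T. H. Yen: Tilt stability for nonlinear programs under relaxed constant rank constraint qualification, arXiv:2508.06927 (2025).

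[3] D. Cifuentes, S. Agarwal, P. A. Parrilo, R. R. Thomas: On the local stability of semidefinite relaxations, Math. Program. 193 (2022) 629–663.

[4] A. L. Dontchev, R. T. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996) 1087–1105.

[5] A. L. Dontchev, R. T. Rockafellar: Implicit Functions and Solution Mappings, Springer, New York (2009).

[6] H. Gfrerer, B. S. Mordukhovich: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, SIAM J. Optim. 25 (2015) 2081–2119.

[7] J.-B. Hiriart-Urruty, C. Lemaréchal: Convex Analysis and Minimization Algorithms I, Springer, Berlin (1993).

[8] A. J. Hoffman: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[9] R. Janin: Directional derivative of the marginal function in nonlinear programming, Math. Program. Study 21 (1984) 110–126.

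[10] D. Klatte, B. Kummer: Aubin property and uniqueness of solutions in cone constrained optimization, Math. Meth. Oper. Res. 77 (2013) 291–304.

[11] S. Lu: Implications of the constant rank constraint qualification, Math. Program. 126 (2011) 365–392.

[12] J. Peña, D. Rodríguez: Polytope conditioning and linear convergence of the Frank–Wolfe algorithm, Math. Oper. Res. 44 (2019) 1–18.

[13] J. Peña, J. C. Vera, L. F. Zuluaga: New characterizations of Hoffman constants for systems of linear constraints, Math. Program. 187 (2021) 79–109.

[14] D. Ralph, S. Dempe: Directional derivatives of the solution of a parametric nonlinear program, Math. Program. 70 (1995) 159–172.

[15] S. M. Robinson: Strongly regular generalized equations, Math. Oper. Res. 5 (1980) 43–62.

[16] S. M. Robinson: Generalized equations and their solutions, Part II: Applications to nonlinear programming, Math. Program. Study 19 (1982) 200–221.

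[17] S. M. Robinson: Solution continuity in monotone affine variational inequalities, SIAM J. Optim. 18 (2007) 1046–1060.

[18] T. Zolezzi: A condition number theorem in convex programming, Math. Program. 149 (2015) 195–207.

[19] T. Zolezzi: A condition number theorem in convex programming without uniqueness, J. Convex Analysis 23 (2016) 1247–1262.
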